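# Minimax Regret of Stochastic Quasar-Convex Bandits: $d^{3/2}\sqrt T/\gamma$ Is Optimal for Small $\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandit optimization, a learner minimizes a fixed unknown loss in $d$ variables and sees one noisy value in each of $T$ rounds. We study this problem for $\gamma$-quasar-convex losses, a standard non-convex class. The best lower bound known for the class is $\Omega(d^{4/3}\sqrt T)$, which it inherits from convex losses (Rajaraman and Han). We prove that every learner has regret $\Omega(d^{1+1/(2+\gamma)}\sqrt T/\gamma)$ at long horizons, for all $e^{-\Omega(d)}\le\gamma\le1$. For $e^{-\Omega(d)}\le\gamma\le1/\log d$ we settle the problem up to logarithmic factors: the minimax regret is $\widetilde\Theta(\min\{T,d^{3/2}\sqrt T/\gamma\})$, and finding an $\varepsilon$-optimal point takes $\widetilde\Theta(d^3/(\gamma\varepsilon)^2)$ evaluations. The upper bound follows the idea of Liu et al. of driving Online Newton Step with one-point estimates. The lower bound applies the log-determinant argument of the same method to the posterior Fisher information of an arbitrary learner.

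## 1 Introduction

Many learning systems can be tuned only by trial. The learner picks a parameter, pays its loss, and observes that loss with noise. The number of trials needed, and its growth with the number of parameters, is a basic question of learning theory.

Methods for this problem fall into two broad groups: (i) first-order methods, which pass a one-point gradient estimate to gradient descent [5]; and (ii) methods that also learn the geometry of the loss. Liu et al. [13] proposed a simple method of the second kind, which passes the one-point estimate to Online Newton Step (ONS) [9]. Later Newton methods attain regret $\widetilde O(d^{3/2}\sqrt T)$ on convex losses [2, 6, 11]. For a fixed convex loss, the best lower bound is $\Omega(d^{4/3}\sqrt T)$ [15], and recent preprints report upper exponents below $3/2$ (see [14]).

The losses can likewise be divided into (i) convex losses and (ii) structured non-convex losses. A widely studied class of the second kind is that of $\gamma$-quasar-convex functions [8, 10]. Along each segment toward the minimizer, such a function decreases at least $\gamma$ times as fast as convexity would require. Examples include star-convex functions ($\gamma=1$) and certain risks of linear dynamical systems [8]. We know of no bandit lower bound for this class beyond those for convex losses. This leaves open whether giving up convexity costs only a function of $\gamma$, or also a power of the dimension.

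We determine the cost when $\gamma$ is small. Our main contribution is the lower bound
$$\Omega\big(d^{\,1+\frac1{2+\gamma}}\sqrt T/\gamma\big).$$
Its exponent is $4/3$ at $\gamma=1$ and is strictly larger for every $\gamma<1$. Once $\gamma\le1/\log d$, the bound is $\Omega(d^{3/2}\sqrt T/\gamma)$. To show that this is tight, we give a Newton method that attains it up to logarithms without knowing $\gamma$. For constant $\gamma$, a gap of $\gamma/(4+2\gamma)$ remains between the two exponents.

Section 2 fixes the notation and the problem. Section 3 presents the algorithm and its regret bound. Section 4 proves the lower bounds. Section 5 reviews related work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and Symbols

Table 1 collects the main symbols. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between lines.

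**Table 1.** Main symbols.

| Notation | Definition |
|---|---|
| $\mathbb B$ | Euclidean unit ball of $\mathbb R^d$ |
| $\mathcal P$ | closed convex feasible set, $r\mathbb B\subseteq\mathcal P\subseteq D\mathbb B$ |
| $x^\star,\ f^\star$ | a minimizer of the loss $f$, and its value |
| $\gamma,\ L$ | quasar-convexity parameter and Lipschitz constant |
| $\mathcal H_t$ | the learner's random seed and first $t$ observations |
| $\mathbb E_t$ | expectation conditional on $\mathcal H_t$ |
| $\mathsf I(\cdot\,;\cdot)$ | mutual information |

### 2.2 Stochastic Quasar-Convex Bandits

Let $\gamma\in(0,1]$. A function $f:\mathcal P\to[0,1]$ is *$\gamma$-quasar-convex* if it has a minimizer $x^\star$ such that
$$f((1-h)x+hx^\star)\le f(x)-\gamma h\,(f(x)-f^\star)\qquad(x\in\mathcal P,\ h\in[0,1]).\tag{1}$$
For differentiable $f$, this is equivalent to $\langle\nabla f(x),x-x^\star\rangle\ge\gamma(f(x)-f^\star)$ [10].

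In round $t$ the learner plays $x_t\in\mathcal P$ and observes $Y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(f(x_t)-f^\star).$$
Let $\mathcal F(d,\gamma,L)$ be the class of $L$-Lipschitz, $\gamma$-quasar-convex functions from $\mathbb B$ to $[0,1]$. The minimax regret over this class is denoted by $\mathfrak R_T(d,\gamma,L)$.

## 3 The Proposed Online Newton Step Algorithm for Quasar-Convex Losses

As in [13], one observed value updates both a center and a metric. We sample $X=\mu+Bz$ with $z$ standard Gaussian and observe $Y$. In the coordinates given by $B$, the vector $Yz$ estimates the gradient of the smoothed loss.

The outer product of this estimate, used in [13], does not measure curvature, since its mean is nonzero even for a constant loss. We therefore use the centered matrix $Y(zz^\top-I)$, as in [6, 11]. We also multiply the gradient estimate by a scalar correction. With this correction, the expected first-order change of the potential is a weighted average of derivatives along rays toward $x^\star$, which is the quantity that (1) controls.

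We assume a separation oracle for $\mathcal P$. For a large constant $C_0$ and a small constant $c_0$, set
$$\Lambda=C_0\log\frac{2dT(1+LD)D}{r},\qquad \kappa=1024\,d\Lambda^2,\qquad \eta=c_0\sqrt{\frac d{\Lambda T}}.$$

> **Algorithm 1.** Initialize $\mu=0$ and $B=DI$. Repeat until $T$ points have been played:
>
> 1. Draw $z\sim N(0,I)$. Put $X=\mu+Bz$ and $\chi=\|z\|^2-d$.
> 2. (*Newton step.*) If $X\in\mathcal P$, play $X$, observe $Y$, and set
> $$M=\frac{\eta Y}\kappa(zz^\top-I),\qquad p=\eta Y\Big(1-\frac{\chi-1}\kappa\Big)z.$$
> 3. (*Cut.*) If $X\notin\mathcal P$, play nothing. Obtain $\nu\ne0$ with $\langle\nu,X-v\rangle\ge0$ for all $v\in\mathcal P$. Put $n=B^\top\nu/\|B^\top\nu\|$ and $y=z+n$, and set
> $$M=\frac{ny^\top}{10\kappa},\qquad p=\frac1{10}\Big(n-\frac{\langle n,y\rangle}\kappa y\Big).$$
> 4. Update $B\leftarrow B(I+M)^{-1}$, and then $\mu\leftarrow\mu-Bp$.
>
> If $I+M$ is singular, or after $2T$ draws, play $0$ in all remaining rounds.

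By the Sherman–Morrison formula, each draw costs $O(d^2)$ operations and one oracle call.

**Theorem 1.** *For every $\gamma\in(0,1]$ and every $L$-Lipschitz, $\gamma$-quasar-convex $f:\mathcal P\to[0,1]$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\Lambda^{7/2}\,d^{3/2}\sqrt T/\gamma.$$

**Proof.** The regret is at most $T$, so we may assume $T\ge Cd^3\Lambda^3$ with $C$ large. Put
$$R=128\,d\Lambda^{3/2},\qquad \zeta=\frac1{2(1+LD)T}.$$
Then $R^2=16\kappa d\Lambda$ and $\eta\kappa\le1/80$. For large $C_0$ we also have $\log(RD/(\zeta r))\le\Lambda$.

*The potential.* Let $V$ consist of the $2d$ points $(1-\zeta)x^\star\pm\zeta re_j$. Each $v\in V$ lies in $\mathcal P$ and satisfies $L\|v-x^\star\|\le1/T$. Define
$$w(v)=B^{-1}(\mu-v),\qquad \bar w=\max_{v\in V}\|w(v)\|,\qquad \Phi(v)=\tfrac12\|w(v)\|^2+\kappa\log|\det(B/D)|.$$
Initially $\bar w\le1$ and $\Phi\le1/2$. Subtracting the vectors $w(v)$ of two opposite points gives $\|B^{-1}e_j\|\le\bar w/(\zeta r)$. By Hadamard's inequality,
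$$\log|\det(B/D)|\ge-d\log\frac{\bar wD}{\zeta r}.\tag{2}$$
Fix $v\in V$ and write $w=w(v)$. An update replaces $w$ by $w+Mw-p$, so it changes $\Phi$ by
$$\delta\Phi=\langle w,Mw-p\rangle+\tfrac12\|Mw-p\|^2-\kappa\log|\det(I+M)|.\tag{3}$$

*The drift.* Extend $f$ to a function $\tilde f$ that equals $1$ outside $\mathcal P$. By (1) and the Lipschitz property, for all $x\in\mathbb R^d$ and $h\in[0,1]$,
$$\tilde f((1-h)x+hv)\le\tilde f(x)-h\,\mathcal D(x),\tag{4}$$
where $\mathcal D=\gamma(f-f^\star)-1/T$ on $\mathcal P$ and $\mathcal D=0$ elsewhere.

Let $\varphi$ be the standard Gaussian density. Let $\omega(z)$ be $1-\langle w,z\rangle/\kappa$ clipped to $[\frac12,\frac32]$, and put $\pi=\omega\varphi$. Define
$$\Psi(z)=-\frac{\operatorname{div}\big(\pi(z)(w+z)\big)}{\varphi(z)}=\omega(z)(\langle w,z\rangle+\chi)+\frac{\|w\|^2+\langle w,z\rangle}\kappa\,\mathbf 1\{|\langle w,z\rangle|<\kappa/2\}.$$
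Integrate (4) at $x=\mu+Bz$ against $\pi$. Since $x-v=B(w+z)$, a change of variables on the left gives
$$\int\tilde f(\mu+Bz)\Big[(1-h)^{-d}\pi\Big(\frac{z+hw}{1-h}\Big)-\pi(z)\Big]dz\le-h\int\mathcal D(\mu+Bz)\,\pi(z)\,dz.$$
Divide by $h$ and let $h\downarrow0$. The bracket divided by $h$ tends to $-\varphi\Psi$ almost everywhere. Dominated convergence applies because $\omega$ is bounded and Lipschitz. Hence
$$\mathbb E_z[\tilde f(X)\Psi]\ge\mathbb E_z[\omega\,\mathcal D(X)]\ge\frac\gamma2\Delta-\frac3{2T},\qquad \Delta:=\mathbb E_z\big[(f(X)-f^\star)\mathbf 1\{X\in\mathcal P\}\big].\tag{5}$$

*One update.* Put $\tilde Y=Y$ in a Newton step and $\tilde Y=1$ in a cut. Suppose $\bar w\le R$. Call the draw *typical* if
$$|\chi|\le4\sqrt d\,\Lambda,\qquad|\tilde Y|\le3\sqrt\Lambda,\qquad|\langle w(v),z\rangle|\le\kappa/4\quad\text{for all }v\in V.$$
Since $R\sqrt{2\Lambda}\le\kappa/4$, Gaussian and chi-square tail bounds show that this fails with probability at most $(4d+4)e^{-\Lambda}$. On a typical draw, $\|z\|^2\le5d\Lambda$, $|\Psi|\le\kappa$, and
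$$\Psi=\chi+\Big(1-\frac{\chi-1}\kappa\Big)\langle w,z\rangle-\frac{\langle w,z\rangle^2-\|w\|^2}\kappa.$$

In a typical Newton step, this identity gives
$$\langle w,Mw-p\rangle-\kappa\operatorname{tr}M=-\eta Y\Psi.$$
Moreover, $\|Mw-p\|^2+\kappa\|M\|_F^2\le C\eta^2d\Lambda^2$. The matrix $M$ is symmetric with $\|M\|\le1/2$, so $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. Thus (3) yields
$$\delta\Phi\le-\eta\tilde Y\Psi+C\eta^2d\Lambda^2.\tag{6}$$

In a typical cut, separation gives $\langle n,w+z\rangle\ge0$, hence $\langle n,w+y\rangle\ge1$. Also $|\langle w,y\rangle|\le\kappa/4+R\le\kappa/2$ and $\|y\|^2\le\kappa/2$. Therefore
$$\langle w,Mw-p\rangle-\kappa\operatorname{tr}M=-\frac1{10}\langle n,w+y\rangle\Big(1-\frac{\langle w,y\rangle}\kappa\Big)\le-\frac1{20}.$$
Here $\|Mw-p\|\le1/5$, $\det(I+M)=1+\operatorname{tr}M$, and $\kappa(\operatorname{tr}M)^2\le1/200$. Since $\eta|\Psi|\le1/80$, equation (3) yields
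$$\delta\Phi\le-\frac1{20}+\frac1{50}+\frac1{200}\le-\eta\tilde Y\Psi-\frac1{80}.\tag{7}$$

*Summation.* Given the past and $\bar w\le R$, Gaussian moment bounds show that the $L^\Lambda$ norm of $\tilde Y\Psi$ is at most $CR\Lambda$. Sum $\eta\tilde Y\Psi$ minus its conditional mean over the draws made with $\bar w\le R$. This is a martingale of length at most $2T$. By the inequalities of Burkholder and Doob, with probability at least $1-e^{-\Lambda}$ its absolute value never exceeds
$$C\eta R\Lambda^2\sqrt T\le R^2/16,$$
provided that $c_0$ is small.

Let $\mathcal E$ be the event that this bound holds for all $v\in V$ and that every draw made with $\bar w\le R$ is typical. Then $\Pr(\mathcal E)\ge1-1/T$.

Work on $\mathcal E$. Suppose that $\bar w\le R$ before each of the first $k$ draws, and that $N_k$ of these draws are cuts. By (5)–(7), after the $k$-th update every $v\in V$ satisfies
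$$\Phi(v)+\frac{\eta\gamma}2\sum_{i\le k}\Delta_i+\frac{N_k}{80}\le\frac12+3\eta+C\eta^2d\Lambda^2T+\frac{R^2}{16}\le\frac{R^2}4.\tag{8}$$
If now $\bar w>R$, then
$$\log\frac{\bar wD}{\zeta r}\le\Lambda+\log\frac{\bar w}R\le\Lambda\frac{\bar w^2}{R^2}.$$
By (2), this would give $\max_v\Phi(v)\ge\frac7{16}\bar w^2$, contradicting (8). By induction, $\bar w\le R$ throughout.

Now (2) gives $\Phi\ge-R^2/16$, so (8) implies $\sum_i\Delta_i\le R^2/(\eta\gamma)$ and $N_k\le40R^2<T$. In particular, the fallback action is never played on $\mathcal E$. The regret equals $\mathbb E\sum_i\Delta_i$ plus the expected regret of fallback rounds. It is therefore at most $R^2/(\eta\gamma)+3$, which proves the theorem. ∎

## 4 Worst-Case Evaluations

We now compare Algorithm 1 with all other learners. Throughout this section, $d$ exceeds a universal constant and
$$e^{-d/10^4}\le\gamma\le1.$$

**Hard losses.** We start from the hidden tube of Rajaraman and Han [15]. Information about the minimizer is available only near an unknown subspace, and elsewhere the learner sees a wall. A convex wall grows at least linearly, so distant queries reveal the subspace cheaply. Quasar-convexity permits a wall that grows only like the $\gamma$-th power of the distance.

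Let $m=\lfloor d/2\rfloor$ and write $x=(a,b)$ with $a,b\in\mathbb R^m$, ignoring the last coordinate if $d$ is odd. The parameter $\theta=(G,U)\in\mathbb R^{m\times m}\times\mathbb R^m$ has independent standard Gaussian entries. Put $W=G/\sqrt m$ and $u=U/\sqrt m$. For $\varepsilon\in(0,1]$ and $\alpha\in[m^{-1/2},1]$, define
$$\rho(x)=\frac{\|b-Wa\|}\alpha,\qquad\ell(x)=2-16\langle u,a\rangle,\qquad\psi(s)=\min\{s,s^\gamma\},$$
$$f_\theta=\varepsilon\,\psi(\max\{\rho,\ell\}),\qquad F_\theta=\varepsilon\max\{\rho,\ \min\{\ell,34\},\ 1\}^\gamma.$$
The loss is $f_\theta$, and $F_\theta$ is an auxiliary function. Call $\theta$ *regular* if $\|W\|\le3$ and $\frac12\le\|u\|\le2$. For large $m$, this has probability at least $0.9$. Call the set $\{x:\langle u,a\rangle>1/16\}$ the *cap*.

**Lemma 1.** *Let $\theta$ be regular. On $\mathbb B$, the function $f_\theta$ is $\gamma$-quasar-convex and $(32\varepsilon/\alpha)$-Lipschitz, has minimum $0$, and is at most $34\varepsilon\alpha^{-\gamma}$. Moreover, $F_\theta=\max\{f_\theta,\varepsilon\}$, and $f_\theta<\varepsilon$ only in the cap.*

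**Proof.** The function $g=\max\{\rho,\ell\}$ is convex, nonnegative, $(32/\alpha)$-Lipschitz, and at most $34/\alpha$. It vanishes at $x^\star=(a^\star,Wa^\star)$, where $a^\star=u/(8\|u\|^2)$. This point lies in $\mathbb B$ because $\|a^\star\|\le1/4$. By convexity, $g((1-h)x+hx^\star)\le(1-h)g(x)$.

The function $\psi$ is increasing and $1$-Lipschitz, and
$$\psi((1-h)s)\le(1-h)^\gamma\psi(s)\le(1-\gamma h)\psi(s).$$
This proves (1) and the stated bounds. The last two claims hold because $\ell\le34$ on $\mathbb B$, and because $g<1$ implies $\ell<1$. ∎

**Information gained per round.** The main difficulty is that the wall becomes more informative as the learner approaches the tube. We show that the learner can approach the tube only to the extent that it is already informed. The *relative* gain of information in each round is therefore small. As in the analysis of ONS, a log-determinant adds up these relative gains.

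Fix $\beta=2^{-13}$.

**Lemma 2.** *Draw $\theta$ from the Gaussian prior. Let any learner play in $\mathbb B$, observe $Y_t=F_\theta(x_t)+\xi_t$, and stop at a bounded stopping time $\tau$. Then, for a universal constant $C_1$,*
$$\mathsf I(U;\mathcal H_\tau)\le\beta m+C_1\varepsilon^2\gamma^2\,\mathbb E\sum_{t\le\tau}\Big[\frac{\alpha^2}m+\frac{\alpha^{-\gamma}}{m^2}\min\Big\{\alpha^{-\gamma},\frac{\mathbb E_{t-1}F_\theta(x_t)}\varepsilon\Big\}\Big].$$

**Proof.** The posterior density is
$$p_t(\theta)\propto\exp\Big(-\tfrac12\|G\|_F^2-\tfrac12\|U\|^2-\tfrac12\sum_{s\le t}(Y_s-F_\theta(x_s))^2\Big).$$
The map $\theta\mapsto F_\theta(x)$ is Lipschitz, uniformly over $x\in\mathbb B$. Thus $p_t$ is locally Lipschitz, and both it and its gradient have Gaussian decay. This justifies the integration by parts below. At the true parameter, almost surely,
$$\nabla\log p_t(\theta)=-\theta+\sum_{s\le t}\xi_s\nabla_\theta F_\theta(x_s).\tag{9}$$
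Let $S_t\in\mathbb R^{m\times m}$ and $s_t\in\mathbb R^m$ be the $G$-part and the $U$-part of (9). Define
$$J_t=\frac1m\mathbb E_t[S_t^\top S_t],\qquad P_t=\mathbb E_t[s_ts_t^\top],\qquad A_t=P_t+\beta(J_t+I).$$
Then $A_0=(1+2\beta)I$ and $A_t\succeq\beta I$. Since $\operatorname{tr}A_t$ is integrable, so is $\log\det A_t$.

*Rank-one growth.* Fix $t$, and write $x_t=(a,b)$ and $\rho=\rho(x_t)$. Almost everywhere, the gradient of a maximum is the gradient of an active branch.

- On the branch $\rho$, only the $G$-gradient of $F_\theta(x_t)$ is nonzero. It equals $\varepsilon\gamma\rho^{\gamma-1}ea^\top/(\alpha\sqrt m)$ for a unit vector $e$.
- On the branch $\min\{\ell,34\}$, we have $\rho\le34$ and $\ell\ge1$. Only the $U$-gradient is nonzero, and it equals $a$ times a scalar of size at most $16\varepsilon\gamma/\sqrt m$.
- On the constant branch, both gradients vanish.

The noise $\xi_t$ is independent of $(\theta,\mathcal H_{t-1})$, so the cross terms arising from (9) have conditional mean zero. Hence
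$$\mathbb E_{t-1}A_t\preceq A_{t-1}+k_t\,aa^\top,\qquad k_t=\varepsilon^2\gamma^2\Big[\frac{\beta\,\mathbb E_{t-1}\rho^{2\gamma-2}}{\alpha^2m^2}+\frac{256}m\Pr(\rho\le34\mid\mathcal H_{t-1})\Big].$$
Put $\lambda=a^\top A_{t-1}^{-1}a$. Concavity of $\log\det$ gives
$$\mathbb E_{t-1}\log\det A_t-\log\det A_{t-1}\le k_t\lambda.\tag{10}$$
If $a=0$, all the gradients vanish and the left side is nonpositive. Assume from now on that $a\neq0$.

*A Hardy inequality for the posterior.* Let $v=A_{t-1}^{-1}a$ and $y=Ga-\sqrt m\,b$, so that $\rho=\|y\|/(\alpha\sqrt m)$. For $\delta>0$, consider the vector field $Z(G)=yv^\top/(\|y\|^2+\delta)$. Its divergence in $G$ is
$$\operatorname{div}Z=\langle v,a\rangle\Big(\frac m{\|y\|^2+\delta}-\frac{2\|y\|^2}{(\|y\|^2+\delta)^2}\Big)\ge\frac{\lambda(m-2)}{\|y\|^2+\delta}.$$
Integration by parts against $p_{t-1}$ and the Cauchy–Schwarz inequality give
$$\mathbb E_{t-1}\operatorname{div}Z=-\mathbb E_{t-1}\frac{y^\top S_{t-1}v}{\|y\|^2+\delta}\le\Big(\mathbb E_{t-1}\frac1{\|y\|^2+\delta}\Big)^{1/2}\big(m\,v^\top J_{t-1}v\big)^{1/2}.$$
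Also, $v^\top J_{t-1}v\le v^\top A_{t-1}v/\beta=\lambda/\beta$. Combining these bounds and letting $\delta\downarrow0$, we obtain
$$\beta\lambda\,\mathbb E_{t-1}\|y\|^{-2}\le\frac m{(m-2)^2}.$$
Put $j=\beta\lambda$ and $q=\mathbb E_{t-1}\rho^{-2}$. Since $A_{t-1}\succeq\beta I$, $\|a\|\le1$ and $m\ge4$,
$$j\le1,\qquad jq\le4\alpha^2.\tag{11}$$

*The relative gain.* Markov's inequality gives $\Pr(\rho\le34\mid\mathcal H_{t-1})\le34^2q$. Jensen's inequality gives $\mathbb E_{t-1}\rho^{2\gamma-2}\le q^{1-\gamma}$. Together with (11), these imply
$$k_t\lambda\le\varepsilon^2\gamma^2\Big[\frac{jq^{1-\gamma}}{\alpha^2m^2}+\frac{C\alpha^2}m\Big].$$
We bound $jq^{1-\gamma}$ in two ways. First, by (11),
$$jq^{1-\gamma}\le(jq)^{1-\gamma}\le4\alpha^{2-2\gamma}.$$
Second, Jensen's inequality gives $q^{-\gamma/2}\le\mathbb E_{t-1}\rho^\gamma\le\mathbb E_{t-1}F_\theta(x_t)/\varepsilon$, so
$$jq^{1-\gamma}\le(jq)^{1-\gamma/2}q^{-\gamma/2}\le4\alpha^{2-\gamma}\,\mathbb E_{t-1}F_\theta(x_t)/\varepsilon.$$
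Thus $k_t\lambda$ is at most $C_1\varepsilon^2\gamma^2$ times the bracket in the statement.

*From Fisher information to mutual information.* We use the matrix form of Stam's inequality [4]: a density on $\mathbb R^m$ with finite second moment and finite Fisher information matrix $\mathcal J$ has differential entropy at least $\frac m2\log(2\pi e)-\frac12\log\det\mathcal J$.

The marginal posterior of $U$ has score $\mathbb E[s_\tau\mid U,\mathcal H_\tau]$. By Jensen's inequality, its Fisher information matrix is at most $P_\tau\preceq A_\tau$. Since $U$ is standard Gaussian,
$$\mathsf I(U;\mathcal H_\tau)\le\tfrac12\mathbb E\log\det A_\tau.$$
Summing (10) over $t\le\tau$ and using $\frac12\log\det A_0\le\beta m$ completes the proof. ∎

**Information needed.** On the region where $f_\theta<\varepsilon$, the slope of $f_\theta$ does not carry the factor $\gamma$. The next lemma shows that the learner needs much information before it can benefit from this region. Put $N=\lceil1/(100\varepsilon^2)\rceil$.

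**Lemma 3.** *Consider a learner that stops at a time $\tau\le n$, where $100n\varepsilon^2\le e^{m/1024}$. Suppose that for every regular $\theta$, when run on $f_\theta$, it plays in the cap at least $N$ times with probability at least $3/4$. Then, in the experiment of Lemma 2, $\mathsf I(U;\mathcal H_\tau)>2\beta m$.*

**Proof.** Let $E$ be the event that at least $N$ of the played points lie in the cap. Fix a regular $\theta$, and cut the history just before the observation at the $N$-th visit to the cap, or at $\tau$ if there is no such visit. This truncated history determines $E$.

By Lemma 1, the means $f_\theta$ and $F_\theta$ differ in at most $N-1$ of its observations, each time by at most $\varepsilon$. By the chain rule, the relative entropy between its two laws is at most $(N-1)\varepsilon^2/2\le1/200$. Pinsker's inequality bounds their total variation distance by $1/20$. Hence, in the experiment of Lemma 2,
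$$\Pr(E)\ge0.9\,(3/4-1/20)\ge1/2.$$

Let $Q$ be the product of the marginal laws of $U$ and $\mathcal H_\tau$. Under $Q$, each played point lies in the cap with probability at most $e^{-m/512}$. By Markov's inequality,
$$Q(E)\le(n/N)e^{-m/512}\le e^{-m/1024}.$$
Data processing now gives, for large $m$,
$$\mathsf I(U;\mathcal H_\tau)\ge\Pr(E)\log\frac1{Q(E)}-\log2\ge\frac m{2048}-\log2>2\beta m.\qquad∎$$

In both applications below, $n\varepsilon^2\le m^3/\gamma^2$. The size condition in Lemma 3 then follows from $\gamma\ge e^{-d/10^4}$ for large $d$.

**Theorem 2.** *Let $d\ge C$ and $e^{-d/10^4}\le\gamma\le1$.*

*(a) If $T\ge d^4/\gamma^2$, then*
$$\mathfrak R_T(d,\gamma,1)\ge c\,d^{\,1+\frac1{2+\gamma}}\sqrt T/\gamma.$$

*(b) If $\gamma\le1/\log d$, then for every $T\ge1$,*
$$\mathfrak R_T(d,\gamma,\sqrt d)\ge c\min\{T,\ d^{3/2}\sqrt T/\gamma\}.$$

**Proof.** In case (b), first assume $T\ge d^3/\gamma^2$. Fix $c_1\le1/100$ with $5C_1c_1^2\le\beta$, and set
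$$\alpha=m^{-1/(2+\gamma)},\qquad\varepsilon=\frac{c_1m}{\gamma\alpha\sqrt T}.$$
In case (a), $\varepsilon/\alpha\le c_1$. In case (b), $\varepsilon\le c_1$ and $\alpha^{-\gamma}\le\sqrt e$. By Lemma 1, every regular $f_\theta$ belongs to the stated class. For large $d$, we also have $\varepsilon T\ge10\sqrt T$, $N\le T/2$ and $37/\alpha\le T$.

Suppose that a learner has regret at most $\varepsilon T/10$ on every regular $f_\theta$. Stop it at
$$\tau=\min\Big\{T,\ \inf\Big\{t:\sum_{s\le t}Y_s>2\varepsilon T\Big\}\Big\}.$$
Put $\Xi=\max_{t\le T}|\sum_{s\le t}\xi_s|$.

Run the learner on a regular $f_\theta$. By the inequalities of Markov and Kolmogorov, with probability at least $1-\frac15-\frac1{100}>\frac34$ we have
$$\sum_{t\le T}f_\theta(x_t)\le\varepsilon T/2\qquad\text{and}\qquad\Xi\le\varepsilon T.$$
On this event $\tau=T$, and at least $T/2\ge N$ rounds have $f_\theta(x_t)<\varepsilon$. These points lie in the cap, so Lemma 3 applies.

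Now run the stopped learner on $F_\theta$ with Gaussian $\theta$. By the definition of $\tau$,
$$\sum_{t<\tau}F_\theta(x_t)\le2\varepsilon T+\Xi.$$
Doob's inequality gives $\mathbb E\,\Xi\le2\sqrt T$. The standard bound $\mathbb E\|W\|\le2$ gives $\mathbb E\sup_xF_\theta(x)\le37\varepsilon/\alpha$. Therefore
$$\mathbb E\sum_{t\le\tau}\mathbb E_{t-1}F_\theta(x_t)=\mathbb E\sum_{t\le\tau}F_\theta(x_t)\le4\varepsilon T.$$
Since $\alpha^{-\gamma}/m=\alpha^2$, Lemma 2 yields
$$\mathsf I(U;\mathcal H_\tau)\le\beta m+5C_1\varepsilon^2\gamma^2\alpha^2T/m=\beta m+5C_1c_1^2m\le2\beta m.$$
This contradicts Lemma 3. The minimax regret is thus at least $\varepsilon T/10$, which proves (a).

For $\gamma\le1/\log d$, we have $1/\alpha\ge m^{1/2-\gamma/4}\ge e^{-1/4}\sqrt m$. This proves (b) when $T\ge d^3/\gamma^2$. For smaller $T$, let $k=\lceil d^3/(\gamma^2T)\rceil$. Restarting a learner $k$ times shows that $\mathfrak R_{kT}\le k\,\mathfrak R_T$. Since $d^3/\gamma^2\le kT\le2d^3/\gamma^2$, the case already proved gives $\mathfrak R_T\ge cT$. ∎

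**Theorem 3.** *Let $d\ge C$, $e^{-d/10^4}\le\gamma\le1$ and $0<\varepsilon\le1/(34\sqrt d)$. Suppose that for every $f\in\mathcal F(d,\gamma,1)$, a learner makes $n$ evaluations and returns $\hat x\in\mathbb B$ with $\Pr(f(\hat x)-f^\star<\varepsilon)\ge3/4$. Then*
$$n\ge c\,d^{\,2+\frac1{1+\gamma}}/(\gamma\varepsilon)^2.$$

**Proof.** Take $\alpha=m^{-1/(2+2\gamma)}$, so that $\alpha^{-2\gamma}/m=\alpha^2$. Every regular $f_\theta$ lies in $\mathcal F(d,\gamma,1)$ by Lemma 1. Fix $c_2\le1/2$ with $4C_1c_2\le\beta$, and suppose that $n\le c_2m^2/(\gamma\alpha\varepsilon)^2$.

Extend the learner by playing $\hat x$ another $N$ times. For large $m$, it stops at $\tau=n+N\le2c_2m^2/(\gamma\alpha\varepsilon)^2$. A successful output lies in the cap, so Lemma 3 gives $\mathsf I(U;\mathcal H_\tau)>2\beta m$. Lemma 2 gives
$$\mathsf I(U;\mathcal H_\tau)\le\beta m+2C_1\varepsilon^2\gamma^2\alpha^2\tau/m\le2\beta m,$$
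a contradiction. ∎

**Corollary 1.** *Let $d\ge C$ and $e^{-d/10^4}\le\gamma\le1/\log d$. For every $T\ge1$,*
$$c\min\Big\{T,\frac{d^{3/2}\sqrt T}\gamma\Big\}\le\mathfrak R_T(d,\gamma,\sqrt d)\le C\log^{7/2}(dT)\,\min\Big\{T,\frac{d^{3/2}\sqrt T}\gamma\Big\}.$$
*The same bounds hold for $1$-Lipschitz losses when $T\ge d^4/\gamma^2$. For $\varepsilon\le1/(34\sqrt d)$, finding an $\varepsilon$-optimal point of $f\in\mathcal F(d,\gamma,1)$ with probability $3/4$ takes $\widetilde\Theta(d^3/(\gamma\varepsilon)^2)$ evaluations.*

**Proof.** Combine Theorems 1–3, using $d^\gamma\le e$. For the upper bound on evaluations, return a uniformly chosen point played by Algorithm 1 and apply Markov's inequality. ∎

## 5 Related Work

The one-point gradient estimate was brought to bandit convex optimization by Flaxman et al. [5]. ONS and its log-determinant analysis are due to Hazan et al. [9]. Liu et al. [13] combined the two. We take that design from them, but use none of their regret bounds. Regret $\mathrm{poly}(d)\sqrt T$ for convex losses, up to logarithms, was obtained by localization [1] and by kernel methods [3]. Bandit Newton methods with estimated curvature were developed in [2, 6, 11, 18], and a similar update appears in natural evolution strategies [19]. Theorem 1 carries the rate of [2, 6, 11] over to quasar-convex losses, with cuts in the style of the ellipsoid method for the constraints. Its role here is to show that the lower bound is tight.

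Quasar-convexity was introduced under another name by Hardt et al. [8], and its first-order complexity was studied by Hinder et al. [10]. Zeroth-order methods based on differences of evaluations appear in [7, 16]. Lee and Valiant [12] minimize star-convex functions in polynomial time from accurate values. They differentiate a Gaussian average with respect to its mean and width, and inequality (5) is a weighted form of that idea.

For linear and quadratic losses, the classical lower bound has order $d\sqrt T$; see Shamir [17]. The work closest to ours is that of Rajaraman and Han [15]. For convex losses they prove regret $\Omega(d^{4/3}\sqrt T)$ and evaluation complexity $\Omega(d^{5/2}/\varepsilon^2)$, which are the cases $\gamma=1$ of Theorems 2(a) and 3. The hidden tube, the row-summed posterior Fisher matrix, and its use for anti-concentration are theirs.

Their proof bounds the trace of that matrix using the largest slope of the wall. Our wall is steep near the tube and nearly flat far from it, so a bound by the largest slope does not capture the flattening. The new steps are the concave wall, the combination of (11) with a single log-determinant to control all distances at once, and the comparison with $F_\theta$ that yields the factor $1/\gamma$.

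Nguyen and Do [14] show that convex $\ell_p$ walls cannot force an exponent above $4/3$. They also report a recent preprint giving regret $\widetilde O(d^{17/12}\sqrt T)$ for Lipschitz convex losses on the ball. Given that bound, Theorem 2(a) separates the dimension exponents of convex and $\gamma$-quasar-convex bandits for every fixed $\gamma<2/5$.

## 6 Conclusions

We determined, up to logarithmic factors, the minimax regret and the evaluation complexity of stochastic $\gamma$-quasar-convex bandits for $e^{-\Omega(d)}\le\gamma\le1/\log d$. In this range, Online Newton Step with one-point estimates is optimal in $d$, $T$ and $\gamma$ at once. The lower bounds hold for a single fixed loss that is a known increasing function of a convex function, so they apply even when all sublevel sets are convex.

For constant $\gamma<1$, we raised the lower exponent of the dimension from $4/3$ to $1+1/(2+\gamma)$. Whether that exponent can be attained remains open.

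## References

1. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
2. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
3. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
4. A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory*, 1991.
5. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
6. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506.
7. E. Gbaguidi, J. Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965.
8. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
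9. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
10. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
11. T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
12. J. C. H. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.
13. B. Liu, J. Li, Y. Song, X. Liang, L. Jian, H. Liu. Online Newton step algorithm with estimated gradient. arXiv:1811.09955.
14. D. H. Nguyen, N. T. Do. On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
15. N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
16. A. Roy, K. Balasubramanian, S. Ghadimi, P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616.
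17. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
18. A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. arXiv:2402.08929.
19. D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, J. Schmidhuber. Natural evolution strategies. *JMLR*, 2014.
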